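# A Near-Tight Trade-off between Buffer Size and Gradient Calibration in Nonconvex Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient calibration methods for continual learning (CL) supplement a replay buffer with full gradients of past tasks, in the hope that one gradient can replace many examples. We determine, up to logarithmic factors, how many it replaces in the worst case. The goal is an $\epsilon$-stationary point of the joint loss. Each example has a smooth, possibly nonconvex loss, and the gradient noise and initial suboptimality are bounded. Suppose that after a new task arrives, the learner may request $K$ exact gradients of the past loss. We prove that the optimal buffer size is
$$\widetilde\Theta\big(\min\{\epsilon^{-3},\ \epsilon^{-4}/(K+1)\}\big)$$
for every $K\le\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$, whereas $O(\epsilon^{-2})$ gradients make the buffer unnecessary. The lower bound uses two tasks and dimension polynomial in $1/\epsilon$, with specially constructed losses of exponential description length. It allows any buffer selection rule, complete knowledge of the buffered loss functions, unlimited computation, and $2^{1/\epsilon}$ bits of precomputed calibrators. If only the averaged losses are smooth, the optimal buffer size is $\widetilde\Theta(\epsilon^{-4})$ throughout the same range of $K$.

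## 1. Introduction

Many learning systems receive their data as a sequence of tasks and cannot keep all of it. Training on the newest task alone causes *catastrophic forgetting* (McCloskey & Cohen, 1989). A standard remedy is *experience replay* (Chaudhry et al., 2019), which keeps a small buffer of old examples and mixes their gradients into each update.

A small buffer estimates the past gradient poorly. Lin et al. (2024) observed that this resembles the small-batch problem in stochastic optimization, which variance reduction (Johnson & Zhang, 2013) treats with occasional full gradients. Their *Dynamic Gradient Calibration* (DGC) stores a gradient of the past tasks and updates it with gradient differences measured on the buffer. They asked whether calibration can overcome a buffer limit as it overcomes a batch limit, and whether memory is better spent on calibrators or on examples. They gave experimental evidence in favor of calibrators.

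### 1.1 Our Main Ideas and Contributions

We study the quantitative version of their questions for nonconvex losses:

*How many buffered examples can gradient calibration replace?*

Lower bounds for stochastic optimization do not answer this, because they count gradient evaluations. A buffered example is paid for once and can be evaluated anywhere, as often as one likes. A continual learner also sees a whole task before deciding what to keep.

Our contributions are as follows. Throughout, the losses satisfy Assumption 2.1 and the dimension is a sufficiently large polynomial in $1/\epsilon$.

- **Calibrations computed on demand.** We find the optimal buffer size, up to logarithmic factors, as a function of the number $K$ of exact past gradients. It stays at $\epsilon^{-3}$ until $K\approx\epsilon^{-1}$ and then decreases as $\epsilon^{-4}/K$. At $K\approx\epsilon^{-2}$ it drops from $\epsilon^{-2}$ to zero. A DGC-type recursion that reads each buffer slot once per task attains this curve.

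- **Calibrators computed in advance.** The curve is unchanged if the learner also keeps $2^{1/\epsilon}$ arbitrary bits. This is enough for any polynomial number of gradients, Hessians or model checkpoints at polynomial precision.

- **Statistical learning.** With $K=0$, every estimator needs $\widetilde\Omega(\epsilon^{-3})$ i.i.d. examples to find a stationary point, already in polynomial dimension. Hence no bound with polylogarithmic dependence on the dimension can improve the exponent $3$.

The upper bound is an application of known variance reduction. The new part is the lower bound, which rests on three ideas.

1. A landscape with a *periodic clock* forces each stationary point to record answers to a long sequence of adaptive estimation problems.
2. In that sequence, the learner must write down which examples it has used. Those examples carry almost no information about later problems.
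3. A tiny perturbation ensures that one exact gradient gives away at most two of the problems.

### 1.2 Related Work

Knoblauch et al. (2020) and Chen et al. (2022) prove memory lower bounds for CL in other models. Khan & Swaroop (2021) and Jung et al. (2025) design compact memories that reconstruct past gradients.

Recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018) reach $\epsilon$-stationarity with $O(\epsilon^{-3})$ stochastic gradients. Arjevani et al. (2023) prove query lower bounds of order $\epsilon^{-3}$ under mean-squared smoothness and $\epsilon^{-4}$ without it. Peng et al. (2026) treat individually smooth finite sums, and Chen et al. (2026) allow sample reuse. These lower bounds charge for every evaluation.

When only distinct examples are charged, $\widetilde\Theta(\epsilon^{-2})$ is the answer for convex losses (Foster et al., 2019). Arora et al. (2023) noted that no stronger lower bound was known for nonconvex losses. For convex finite sums, Jin et al. (2025) show that reusing samples improves the trade-off between samples and full gradients. Our theorem excludes such an improvement, beyond logarithmic factors, for general nonconvex losses.

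Our proof borrows several ideas. Tracing examples and then excluding them comes from interactive fingerprinting (Hardt & Ullman, 2014; Steinke & Ullman, 2015), and correlation-based tracing from Dwork et al. (2015). There an interactive adversary holds secret keys, whereas our losses are fixed in advance and fully visible. Trench-shaped landscapes appear in Vavasis (1993) and Hubáček & Yogev (2017). Our square-root weights follow Bourgain (1986), and our projection estimates follow Federer (1959). We remove side information by the multi-instance method (Impagliazzo & Kabanets, 2010; Chung et al., 2020).

## 2. Preliminaries

Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $1/\epsilon$, and $\widetilde O$ hides a fixed power of $\log(1/\epsilon)$. The letters $c,C$ denote positive absolute constants. We assume $\epsilon$ is sufficiently small.

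### 2.1 Continual Learning Models

A stream $\mathcal T_1,\mathcal T_2,\dots$ of finite datasets is fixed in advance. An example $z$ has a differentiable loss $\ell(\cdot;z):\mathbb R^d\to\mathbb R$. The joint loss at time $t$ is
$$F_t(\theta)=\frac1t\sum_{t'=1}^t\ \frac1{|\mathcal T_{t'}|}\sum_{z\in\mathcal T_{t'}}\ell(\theta;z).$$

**Assumption 2.1.**

- **(A1)** Every $\ell(\cdot;z)$ is $1$-smooth.
- **(A2)** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|\le1$ for all $\theta$ and all examples $z,z'$ in the stream.
- **(A3)** $F_t(0)-\inf F_t\le1$ for every $t$.

We also consider the weaker condition **(A1′)** that every $F_t$ is $1$-smooth.

**Definition 2.2.** An *$(m,B,K)$-learner* operates as follows at time $t$.

1. It sees the complete loss functions of the examples in $\mathcal T_t$ and in its buffer, together with its stored bits.
2. It makes at most $K$ adaptive *calibration queries*. Each returns the exact value and gradient of $F_{t-1}$ at a chosen point.
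3. It outputs $\theta_t$. It then keeps at most $m$ of the examples available to it and $B$ arbitrary bits.

Computation and persistent randomness are free. The learner is *$\epsilon$-accurate* on a stream if, for each $t$, $\|\nabla F_t(\theta_t)\|\le\epsilon$ with probability at least $3/4$.

An example occupies one slot regardless of its description length. At finite precision, DGC is an $(m,B,0)$-learner whose $B$ bits hold a constant number of $d$-dimensional vectors.

### 2.2 Variance Reduction Methods

Suppose $\Gamma$ estimates the past gradient at $\theta$. An estimate at $\theta'$ is
$$\Gamma'=\Gamma+\frac1{|\mathcal B|}\sum_{z\in\mathcal B}\big(\nabla\ell(\theta';z)-\nabla\ell(\theta;z)\big).\tag{1}$$
This is the recursion of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), and DGC uses it to update its calibrator. For a fresh batch $\mathcal B$, (A1) implies that the increment is unbiased with variance at most $\|\theta'-\theta\|^2/|\mathcal B|$. This guarantee can fail once $\theta'$ depends on $\mathcal B$.

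## 3. Our Main Results

Section 3.1 gives the algorithm. Section 3.2 states the matching lower bound, and Section 3.3 presents its two main ingredients. All proofs are in Appendix A.

### 3.1 Calibrated Replay Revisited

At the end of task $t$, replace each buffer slot independently, with probability $1/t$, by a uniform example from $\mathcal T_t$. The slots are then i.i.d. from the uniform mixture of the tasks seen so far.

> **Algorithm 1: Read-once calibrated replay at time $t$**
>
> **Input:** epoch length $q$. Set $N_0=\lceil32/\epsilon^2\rceil$ and $\theta^0=0$.
>
> For $k=0,\dots,N_0-1$:
> 1. If $q$ divides $k$, obtain $\Gamma^k$ at $\theta^k$ from a calibration query (*exact mode*), or as the mean gradient of $\lceil8/\epsilon^2\rceil$ unread slots (*sampled mode*).
> 2. Otherwise obtain $\Gamma^k$ from $\Gamma^{k-1}$ by (1), using $q$ unread slots.
> 3. Let $v^k$ be $\frac1t$ times the full gradient of $\mathcal T_t$ at $\theta^k$, plus $\frac{t-1}t\Gamma^k$. Set $\theta^{k+1}=\theta^k-v^k/2$.
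>
> **Output:** a uniformly random element of $\theta^0,\dots,\theta^{N_0-1}$. For $t=1$, skip steps 1 and 2.

**Theorem 3.1.** *Under Assumption 2.1, for every $d$ and $K\ge0$ there is an $\epsilon$-accurate $(m,0,K)$-learner with*
$$m=O\big(\min\{\epsilon^{-3},\epsilon^{-4}/(K+1)\}\big).$$
*With (A1′) in place of (A1), $m=O(\epsilon^{-4})$ suffices. In either case $m=0$ suffices when $K\ge\lceil32/\epsilon^2\rceil$.*

### 3.2 The Limits of Gradient Calibration

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\epsilon$ and all $0\le K\le\epsilon^{-2}/\log^C(1/\epsilon)$. For some $d\le\epsilon^{-C}$, every $(m,B,K)$-learner with $B\le2^{1/\epsilon}$ has these properties.*

*(a) If it is $\epsilon$-accurate on all two-task streams in $\mathbb R^d$ satisfying Assumption 2.1, then*
$$m\ge\frac{\min\{\epsilon^{-3},\ \epsilon^{-4}/(K+1)\}}{\log^C(1/\epsilon)}.$$

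*(b) If it is $\epsilon$-accurate on all two-task streams in $\mathbb R^d$ satisfying (A1′), (A2) and (A3), then $m\ge\epsilon^{-4}/\log^C(1/\epsilon)$.*

**Remark 3.3.** A learner holding $m$ i.i.d. examples from the first task can simulate $m$ i.i.d. examples from the mixture of both tasks. The same bounds therefore hold for every estimator in ordinary statistical learning, even one given $K$ exact population gradients.

### 3.3 From Adaptive Estimation to Stationary Points

Let $Y$ be the closed ball of radius $3$ in $\mathbb R^n$. Fix a smooth map $\mathrm{tr}:\mathbb R\to[-100,100]$ that has bounded derivatives and is the identity on $[-50,50]$.

A *chain* has $R$ rounds and $M$ examples. In round $r$, example $i$ supplies a vector $\mu_{r,i}(y_{<r})\in\mathbb R^n$ and a scalar $\nu_{r,i}(y_{<r})$. These coefficients are smooth functions of the earlier answers $y_{<r}\in Y^{r-1}$. Put
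$$g_{r,i}(y;y_{<r})=\|y\|^2-2\langle y,\mu_{r,i}\rangle+\nu_{r,i},\qquad \hat g_{r,i}=\mathrm{tr}(g_{r,i}).$$
Dropping the index $i$ denotes the average over $i$.

We take $R,M,n,q\le\mathrm{poly}$, $q\ge1$ and $1\le1/\gamma=\widetilde O(1)$. The chain is *admissible* if:

- **(C1)** $\|\mu_{r,i}\|,|\nu_{r,i}|\le4q$, and their first two derivatives are at most $\mathrm{poly}$;
- **(C2)** $\|\mu_r\|\le2$ and $|\nu_r-\|\mu_r\|^2|\le\gamma/100$;
- **(C3)** $|\hat g_r-g_r|\le\gamma/100$ on $Y^r$.

A sequence in $Y^R$ *solves* the chain if $\sum_r\|y_r-\mu_r(y_{<r})\|^2\le25\gamma R$.

Let $J=\lceil C_J\log(1/\epsilon)\rceil$, and call a quantity *negligible* if it is at most $\mathrm{poly}\cdot2^{-J}$. The constant $C_J$ is chosen last. The exponents hidden in $\mathrm{poly}$ do not depend on it, since $J\le1/\epsilon$ for small $\epsilon$.

**Lemma 3.4.** *There are $D\le\mathrm{poly}$, a threshold $\epsilon_0$ with $1/\epsilon_0=\widetilde O(1)$, a function $f_0$ on $\mathbb R^D$, and a map $\mathrm{dec}:\mathbb R^D\to Y^R$, all independent of the chain's coefficients. There are also functions $h_i$ on $\mathbb R^D$, each determined by the coefficients of example $i$, with average $h$. For an admissible chain they satisfy:*

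*(i) $f_0$ and $h$ are $\widetilde O(1)$-smooth, $f_0(0)=0$, $f_0\ge-O(R)$, $|h|=O(R)$ and $\|\nabla h\|=\widetilde O(\sqrt R)$. Each $h_i$ is $\widetilde O(q)$-smooth, with $|h_i|=O(R+q)$ and $\|\nabla h_i\|=\widetilde O(q+\sqrt R)$.*

*(ii) If $\|\nabla(f_0+h)(w)\|\le\epsilon_0$, then $\mathrm{dec}(w)$ solves the chain.*

*(iii) On any given ball of radius $\epsilon_0$, $h$ can be reconstructed up to a negligible uniform error from the coefficients of at most two rounds and a string of $O(RJ)$ bits.*

The landscape slopes gently downward along a clock coordinate. Each round switches on a penalty for a wrong answer and then *freezes* the answer, so that later rounds can read it while exerting almost no force on it. A point with many wrong answers ends up high enough to slide into the next period. Only accurate points are trapped.

The next lemma uses a random chain whose rounds are grouped into $T$ *stages*. Each stage has its own independent Gaussian variables. The coefficients of an example are determined by certain linear combinations of these variables, called its *data*.

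**Lemma 3.5.** *Let $16\le T\le\epsilon^{-2}$ and $1\le q\le\epsilon^{-1}$. Take $M$, and then $n$, to be sufficiently large polynomials in $1/\epsilon$. There is a random chain with $R=\widetilde O(T)$ rounds and an event, called regularity, such that:*

*(i) Regularity has probability at least $1-2^{-10/\epsilon}$ and implies admissibility.*

*(ii) Fix $I\subset[M]$ with $|I|\le Tq^2/2000$ and a set of at most $T/4$ open stages. Condition on the data of the examples in $I$ and on all variables of the open stages. For any fixed sequence in $Y^R$, the conditional probability that the chain is regular and the sequence solves it is at most $Te^{-cn/T}$.*

## 4. Conclusion

For smooth nonconvex losses in sufficiently high polynomial dimension, read-once calibrated replay has the optimal worst-case buffer size up to logarithmic factors. Further replay, careful buffer selection and $2^{1/\epsilon}$ bits of precomputed calibrators do not improve the exponent. Fresh calibrations do, once there are more than about $1/\epsilon$ of them.

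Our hard losses have exponentially long descriptions, and we have not optimized the degree of the dimension bound. The result is therefore compatible with the gains observed for DGC on particular networks and datasets. The exact dependence on the dimension, and the trade-off for losses with short descriptions, are not settled here.

## A. Omitted Proofs

Fix a smooth nondecreasing $\alpha$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\alpha'\le2$. We use the standard inequality
$$\|\nabla f\|^2\le2Lf\quad\text{for every nonnegative $L$-smooth }f.\tag{2}$$
Second derivatives of functions with Lipschitz gradient are understood almost everywhere.

### A.1 Proof of Theorem 3.1

Write $F=F_t$. Smoothness gives
$$F(\theta^{k+1})\le F(\theta^k)-\tfrac14\|\nabla F(\theta^k)\|^2-\tfrac18\|v^k\|^2+\tfrac14\|v^k-\nabla F(\theta^k)\|^2.$$
Unread slots are independent of the iterates, so the estimation error is a martingale within each epoch. Its initial mean square is at most $\epsilon^2/8$ by (A2). The update following step $k$ adds at most $\mathbb E\|v^k\|^2/(4q)$. Hence
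$$\sum_k\mathbb E\|v^k-\nabla F(\theta^k)\|^2\le N_0\epsilon^2/8+\tfrac14\sum_k\mathbb E\|v^k\|^2.$$
Summing and using (A3), the output satisfies $\mathbb E\|\nabla F\|^2\le4/N_0+\epsilon^2/8\le\epsilon^2/4$. Markov's inequality gives accuracy.

Sampled mode with $q=\lceil1/\epsilon\rceil$ reads $O(\epsilon^{-3})$ slots. For $K\ge1$, exact mode with $q=\lceil N_0/K\rceil$ makes at most $K$ queries. It reads at most $N_0q$ slots, and none if $q=1$. When $q=1$, the proof uses only (A1′), and sampled mode reads $O(\epsilon^{-4})$ slots. ∎

### A.2 A Register That Can Be Frozen

**Lemma A.1.** *There are $d_1=O(Jn^2)$, $\kappa=\Theta(J^{-2})$, an absolute constant $c_0>0$, a coordinate projection $x\mapsto y(x)\in\mathbb R^n$, and a function $P:[0,J]\times\mathbb R^{d_1}\to[0,\infty)$ with the following properties. Write $U_\sigma=\{x:P(\sigma,x)<c_0\kappa\}$.*

*(a) $P(0,0)=0$. The function $P-\kappa\|x\|^2$ and its first two derivatives are $\widetilde O(1)$, and it is constant outside a ball of radius $O(J)$. On $U_\sigma$ we have $\|x\|=O(J)$, $\|y(x)\|\le4$ and $\|\nabla_{\sigma,x}P\|=O(\sqrt P)$.*

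*(b) $P\le\widetilde O(1)\|\nabla_xP\|^2$ everywhere.*

*(c) For $x\in U_\sigma$ there is $V$ with $\|V\|=O(1)$, $y(V)=0$ and $\partial_\sigma P=-\langle\nabla_xP,V\rangle$.*

*(d) For $x\in U_0$ and $\mu\in Y$ there is $V$ with $\|V\|=O(1)$, $\langle\nabla_xP,V\rangle\le0$ and $\|y(V)-(\mu-y(x))\|\le\sqrt P$.*

*(e) There is a smooth $\pi:U_J\to Y$ with negligible first and second derivatives and $\|\pi(x)-y(x)\|\le\sqrt P+O(2^{-J})$. Its values at points within distance $c_0$ differ negligibly.*

*Proof.* **The surface.** Let $\mathcal A$ be a $4$-wise independent family of $O(n^2)$ vectors in $\{\pm1\}^n$ (Alon et al., 1986). Define $\Phi(y)=|\mathcal A|^{-1/2}(\cos\langle a,y\rangle,\sin\langle a,y\rangle)_{a\in\mathcal A}$. The second and fourth moments give
$$\|\Phi\|=1,\qquad\|D\Phi[v]\|=\|v\|,\qquad\|D^2\Phi[v,v]\|\le\sqrt3\|v\|^2.$$
In particular, $\|\Phi(y)-\Phi(y')\|\ge\|y-y'\|/2$ whenever $\|y-y'\|\le1/2$. Put
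$$\Psi(\rho,y)=\Big(\rho,\ y,\ \big(\alpha(\rho-j+1)\Phi(2^jy)\big)_{j=1}^J\Big),\qquad\mathcal S=\Psi([-1,J+1]\times Y).$$
Let $\rho(x)$ and $y(x)$ be the first two components of $x$. Note that $0\in\mathcal S$.

Take $p=\Psi(\rho,y)$ and $p'=\Psi(\rho',y')$ with $\|p-p'\|\le1/16$. Let $k$ be $\lfloor\rho\rfloor$ clamped to $[0,J]$. For $1\le j\le k$ we have $\|\Phi(2^jy)-\Phi(2^jy')\|\le2\|p-p'\|$. Induction on $j$, starting from $\|y-y'\|\le\|p-p'\|$, yields
$$2^k\|y-y'\|\le4\|p-p'\|.\tag{3}$$
Only levels $j\le k+2$ are nonzero on the parameter segment between the two points. Taylor's formula and (3) therefore give
$$p'-p=D\Psi(\rho,y)[\rho'-\rho,y'-y]+O(\|p-p'\|^2).$$

Call $V$ *feasible* at $p$ if it is the image under $D\Psi$ of a direction pointing into the convex parameter domain. If $p$ is a nearest point of $\mathcal S$ to $x$, then
$$\langle x-p,V\rangle\le0\quad\text{for every feasible }V.\tag{4}$$
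Thus $\langle x-p,p'-p\rangle\le C\|x-p\|\|p'-p\|^2$ for all $p'\in\mathcal S$. For distant $p'$ this is Cauchy–Schwarz.

Adding two such inequalities shows that, within distance $1/(4C)$ of $\mathcal S$, the nearest point $p=\Psi(\hat\rho,\hat y)$ is unique and $2$-Lipschitz in $x$. Consequently $E=\mathrm{dist}(x,\mathcal S)^2$ has the Lipschitz gradient $2(x-p)$ on $\{E<4c_1\}$, for a small absolute constant $c_1$.

**The potential.** Let $\varphi$ be smooth and nondecreasing, equal to the identity on $[0,2c_1]$ and constant on $[3c_1,\infty)$. Let $\chi(E)=1-\alpha(E/c_1-1)$. With $\kappa=c/J^2$ for a small $c$, set
$$P=\varphi(E)+\kappa\chi(E)(\rho(x)-\sigma)^2+\kappa(1-\chi(E))\|x\|^2.$$
For small $c_0$, points of $U_\sigma$ satisfy $E<c_1$ and $|\hat\rho-\sigma|<1/2$. Property (a) follows.

For (b), consider four regions.

*If $E\le c_1$,* then $P=E+\kappa(\rho(x)-\sigma)^2$, so $2\sqrt E\le\|\nabla_xP\|+2\kappa|\rho(x)-\sigma|$. This proves (b) when $|\rho(x)-\sigma|\le\sqrt E$. Otherwise $\hat\rho-\sigma$ and $\rho(x)-\sigma$ have the same sign. Applying (4) to $-\mathrm{sign}(\hat\rho-\sigma)\partial_\rho\Psi$ gives $\kappa|\rho(x)-\sigma|\le C\|\nabla_xP\|$, and (b) follows again.

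*If $c_1\le E\le2c_1$,* then $\|\nabla_xP\|\ge2\sqrt{c_1}-O(\kappa J^2)\ge\sqrt{c_1}$ and $P=O(1)$.

*If $2c_1\le E\le3c_1$,* then $\nabla_xP=2\kappa v$, where $v=p+\beta(x-p)$ for some $\beta\ge1$. By (4), $\|v\|\|V\|\ge-\langle p,V\rangle$ for feasible $V$.

- If $\hat\rho>1$, take $V=-\partial_\rho\Psi$. Then $-\langle p,V\rangle\ge1$, so $\|v\|\ge c$.
- If $|\hat\rho|\le1$, take $V=-D\Psi[\hat\rho,\hat y]$. Then $-\langle p,V\rangle\ge\|(\hat\rho,\hat y)\|^2$, while $\|V\|$ and $\|p\|$ are $O(\|(\hat\rho,\hat y)\|)$. Hence $\|p\|\le C\|v\|$. Since $\sqrt E\le\|v\|+\|p\|$, we again get $\|v\|\ge c$.

So $\|\nabla_xP\|\ge c\kappa$ and $P=O(1)$ in this region.

*If $E\ge3c_1$,* then $\nabla_xP=2\kappa x$ and $\|x\|^2\ge3c_1$, while $P=O(1)+\kappa\|x\|^2$. This completes (b).

For (c), take $V=\partial_\rho\Psi$. Both $V$ and $-V$ are feasible, so $\langle\nabla E,V\rangle=0$, and $\rho(V)=1$. For (d), take $V=D\Psi[0,\mu-\hat y]$. For (e), inequality (3) shows that $\hat y$ is $O(2^{-J})$-Lipschitz on the ball of radius $2c_0$ around any point of $U_J$. Let $\pi$ be its convolution with a smooth product probability density supported in the ball of radius $c_0$. ∎

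### A.3 Proof of Lemma 3.4

**Construction.** Write $w=(s,x_1,\dots,x_R)$, with clock $s$ and registers $x_r\in\mathbb R^{d_1}$. Let $S=3R+3$. Choose a smooth $4S$-periodic function $\bar s(s)$ that equals $s$ on $[0,2S]$ and has $\bar s'=O(1)$ and $\bar s''=O(1/S)$. For $s\in[0,4S]$, define
$$\sigma_r=J\alpha(\bar s-3r-1),\qquad\lambda_r^2=1+\int_{-\infty}^{\bar s-3r-3}\alpha,\qquad\omega=1-\alpha(s/S-1),$$
$$P_r=P(\sigma_r,x_r/\lambda_r),\qquad\pi_r=\pi(x_r/\lambda_r),\qquad G_r=1-\alpha\Big(\frac4{c_0\kappa}\sum_{k\le r}P_k-1\Big).$$
With $\beta_r=\alpha(s-3r)$ and $\tilde\beta_r=\alpha(s-3r-2)$, put
$$L_{r,i}=\beta_r\big[(1-\tilde\beta_r)\,g_{r,i}(y(x_r);\pi_{<r})+\tilde\beta_r\,\hat g_{r,i}(\pi_r;\pi_{<r})\big].$$
For a weight $\Lambda=\widetilde O(1)$ chosen below, set
$$f_0=-\gamma s+4\gamma S(1-\omega)+\Lambda\sum_r\lambda_r^2P_r,\qquad h_i=\omega\sum_rG_rL_{r,i}.$$
A term with zero prefactor is read as zero. The gates $G_r$ ensure that $\pi$ is only evaluated inside $U_J$. Both functions extend $4S$-periodically in $s$ with continuous gradients. Let $\mathrm{dec}(w)=(\pi_1,\dots,\pi_R)$, with undefined entries replaced by $0$.

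Call round $r$ *live* when $3r\le s<3r+3$. In this interval $\lambda_r=1$.

**Proof of (i).** Call register $r$ *started* if $\bar s>3r$. The other registers contribute only separate, time-independent terms $\Lambda P(0,x_r)$. For a started register, $\lambda_r^2=\Theta(1+\bar s-3r)$, and therefore:

- at most $O(\lambda_r^2)$ started registers have index at least $r$;
- $\sum_{r\text{ started}}\lambda_r^{-2}=\widetilde O(1)$;
- $(\lambda_r^2)'=O(1)$ and $(\lambda_r^2)''=O(\lambda_r^{-2})$.

Also, $\sigma_r$ varies only while $\lambda_r=1$. For a unit direction $V=(V_s,V_1,\dots,V_R)$, let $N_r^2=\lambda_r^{-2}\|V_r\|^2+\lambda_r^{-4}V_s^2$. Then
$$\sum_{r\text{ started}}\lambda_r^2N_r^2=\widetilde O(1).\tag{5}$$
By Lemma A.1(a) and the chain rule, the second derivative of $\lambda_r^2P_r-\kappa\|x_r\|^2$ along $V$ is $\widetilde O(\lambda_r^2N_r^2)$. Thus $f_0$ is $\widetilde O(1)$-smooth, and so is the sum of $\lambda_r^2P_r$ over any subset of registers.

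On the support of $G_r$, for $k\le r$, the first two derivatives of $P_k$ along $V$ are $\widetilde O(\sqrt{P_k}N_k)$ and $\widetilde O(N_k^2)$. Cauchy–Schwarz gives
$$|DG_r[V]|^2+|D^2G_r[V,V]|=\widetilde O\Big(\sum_{k\le r}N_k^2\Big).$$
By (5), the sum of the right side over started $r$ is $\widetilde O(1)$.

For a finished round, $L_{r,i}$ is bounded by $100$ and has negligible derivatives. For the live round, $L_{r,i}$ and its first two derivatives are $O(q)$, and those of the average $L_r$ are $O(1)$. The product rule now gives (i).

**Proof of (ii).** Let $f=f_0+h$ and suppose $\|\nabla f(w)\|\le\epsilon_0$. Let $r$ be the live round, if there is one. Set $\mathcal P=\sum_{k\ne r}\lambda_k^2P_k$, summing over all $k$ if no round is live.

For $k\ne r$, the gates contribute $O(\lambda_k^2/\kappa)$ times $\nabla_{x_k}P_k$ to $\nabla_{x_k}f$. The decoders contribute a negligible vector. For $\Lambda\ge C/\kappa$, this gives $\Lambda\|\nabla_x\mathcal P\|\le3\epsilon_0$. By Lemma A.1(b) and (2),
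$$\mathcal P=\widetilde O(\epsilon_0^2/\Lambda^2),\qquad\Lambda|\partial_s\mathcal P|=\widetilde O(\epsilon_0).$$
The live register feels an additional force of size $O(1)$, so $P_r=\widetilde O(\Lambda^{-2})$. The hidden factors in these bounds do not depend on $\Lambda$ or $\epsilon_0$. For large $\Lambda$, all gates therefore equal $1$ near $w$.

We next bound the live round's contribution to $\partial_sf$ in each of its three phases.

*Switching on, $s\in[3r,3r+1]$.* Write $y=y(x_r)$. Differentiating $f$ along the vector of Lemma A.1(d), with $\mu=\mu_r$, gives
$$\beta_r\|y-\mu_r\|^2\le C(\epsilon_0+\sqrt{P_r}).$$
Inequality (2) gives $\beta_r'\le C\sqrt{\beta_r}$. By (C2), the contribution $\beta_r'g_r$ is at most $C(\epsilon_0+\sqrt{P_r})^{1/2}+\gamma/50$.

*Freezing, $s\in[3r+1,3r+2]$.* The term $L_r$ is constant along the vector $V$ of Lemma A.1(c). The contribution is therefore $\Lambda\sigma_r'\partial_\sigma P=-\sigma_r'\langle\nabla_{x_r}f,V\rangle=O(J\epsilon_0)$.

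*Switching to the decoder, $s\in[3r+2,3r+3]$.* By (C3) and Lemma A.1(e), the contribution is at most $\gamma/50+O(\sqrt{P_r}+2^{-J})$.

Choose $\Lambda$ and $1/\epsilon_0$ to be sufficiently large powers of $\log(1/\epsilon)$. In every case, including when no round is live,
$$\partial_sf\le-\gamma/2+\omega'(s)\Big(\sum_kL_k-4\gamma S\Big),$$
where the last term is present only for $s\in(S,2S)$.

Since $\epsilon_0<\gamma/2$ and $\omega'\le0$, we must have $s\in(S,2S)$ and
$$\sum_k\hat g_k(\pi_k;\pi_{<k})<4\gamma S\le24\gamma R.$$
By (C2) and (C3), $\mathrm{dec}(w)$ solves the chain.

**Proof of (iii).** At most two rounds are live somewhere in the ball. Every other nonzero term has the form $\omega G_r\hat g_r(\pi_r;\pi_{<r})$. Where $G_r\ne0$, the points $x_k/\lambda_k$ with $k\le r$ lie in $U_J$ and vary by $O(J\epsilon_0)\le c_0$ over the ball. By Lemma A.1(e), $\hat g_r$ is constant there up to a negligible error. Record this constant to precision $2^{-J}$ for each $r$. The factors $\omega G_r$ do not depend on the chain. ∎

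### A.4 Proof of Lemma 3.5

In this subsection $t$ indexes stages. Set
$$\tau=\frac1{16Tq},\quad\eta=\frac1{100T^2q^4},\quad k_0=\Big\lceil\log_2\frac8\tau\Big\rceil,\quad R=T(k_0+1),\quad\gamma=\frac1{1600(k_0+1)}.$$

**Gaussian fields.** For each stage and each $A\subset[M]$, draw independent $\mathcal N(0,I_n/n)$ vectors $u_A$, $\xi_{j,A}$ and $\zeta_{ij,A}$, for $i,j\in[M]$. We suppress the stage index. The data of example $i$ are
$$u_A+q\xi_{i,A}\quad(A\not\ni i),\qquad\qquad\xi_{j,A}+\eta^{-1}\zeta_{ij,A}\quad(j\in[M],\ A\not\ni j).$$

For $\vartheta\in\mathbb R^M$, let $\phi_A(\vartheta)=\prod_{j\in A}\sin\vartheta_j\prod_{j\notin A}\cos\vartheta_j$, so that $\sum_A\phi_A^2=1$. For any family $X\in\{u,\xi_j,\zeta_{ij}\}$, define
$$X(\vartheta)=\sum_A\phi_A(\vartheta)X_A,\qquad X^{(j)}(\vartheta)=\sum_{A\not\ni j}\phi_A(\vartheta)X_A=\cos\vartheta_j\cdot X(\vartheta|_{\vartheta_j=0}).$$
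Thus $X^{(j)}=X$ when $\vartheta_j=0$, and $X^{(j)}=0$ when $\vartheta_j=\pi/2$.

Form a matrix whose $p=1+M+M^2$ columns are the fields of one stage, each evaluated at its own angle vector. The chain is *regular* if, for every stage and every choice of angles, all singular values lie in $[1-1/M,1+1/M]$.

For fixed angles, the entries are i.i.d. $\mathcal N(0,1/n)$. The singular values then lie within $\sqrt{p/n}+x$ of $1$, except with probability $2e^{-nx^2/2}$ (Vershynin, 2012, Corollary 5.35). Each partial derivative of a field is the same field with one angle shifted by $\pi/2$, so it is bounded by the field's supremum. It therefore suffices to check a net of mesh $M^{-C}$ in the $Mp$ angles. A union bound gives the probability in (i) for large polynomial $n$.

**The chain.** Stage $t$ has an *estimate* $y_{t,0}$, followed by *digits* $y_{t,1},\dots,y_{t,k_0}$. The digits encode a *report* $c_t$, and earlier reports determine the angles:
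$$c_t=\sum_{k=1}^{k_0}2^{4-k}y_{t,k},\qquad\vartheta_{t,j}=\frac\pi2\,\alpha\Big(\frac2{\tau^2}\sum_{t'<t}c_{t',j}^2-1\Big).$$
We identify $\mathbb R^M$ with the first $M$ coordinates of $\mathbb R^n$. All stage-$t$ fields are evaluated at $\vartheta_t$. Since $\|c_t\|\le48$, only $O(T/\tau^2)$ angles are nonzero.

In the estimate round, set $\mu_{r,i}=u^{(i)}+q\xi_i^{(i)}$ and $\nu_{r,i}=1$.

Define the *trace* $b$ of the estimate, and example $i$'s approximation $\tilde b^i$ of it, by
$$b_j=\langle y_{t,0},\xi_j^{(j)}\rangle,\qquad\tilde b^i_j=b_j+\eta^{-1}\langle y_{t,0},\zeta_{ij}^{(j)}\rangle.$$
Let $e_k(b)=2^{k-4}\big(b-\sum_{1\le k'<k}2^{4-k'}y_{t,k'}\big)$. In the round of digit $k$, set
$$\mu_{r,i}=\mathrm{clip}(e_k(\tilde b^i)),\qquad\nu_{r,i}=\|\mu_{r,i}\|^2.$$
Here $\mathrm{clip}$ is a smooth, radial, $1$-Lipschitz map into the ball of radius $2$. It has bounded second derivative and fixes the unit ball. All coefficients of example $i$ are determined by its data.

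**Admissibility.** Assume regularity. Condition (C1) follows from the bounds on the fields and their derivatives. Moreover,
$$\|b\|\le6,\qquad\frac1M\sum_i\|\tilde b^i-b\|^2\le\frac{36}{\eta^2M}.\tag{6}$$

In an estimate round, $\|\mu_r-u\|=O(T/(\tau^2M)+q/\sqrt M)$, which gives (C2) for large $M$. Truncation changes $g_{r,i}$ only if $\vartheta_{t,i}\ne0$ or $|b_i|>1/q$. There are $O(T/\tau^2+q^2)$ such indices, and each change is $O(q)$. This gives (C3).

In a digit round, truncation has no effect. The quantity $\nu_r-\|\mu_r\|^2$ is the variance of $\mu_{r,i}$ over $i$, which is $O(1/(\tau^2\eta^2M))$ by (6). This proves (i).

**Proof of (ii).** For a stage that is not open, put
$$v_A=u_A-\frac1q\sum_{j\in I\setminus A}\Big(\xi_{j,A}-\eta\sum_{i\in I}\zeta_{ij,A}\Big).$$
For $i\in I\setminus A$, its covariance with $u_A+q\xi_{i,A}$ is $(1-1)I_n/n=0$. For $i\in I$ and $j\in I\setminus A$, its covariance with $\xi_{j,A}+\eta^{-1}\zeta_{ij,A}$ is $(-1/q+1/q)I_n/n=0$. It shares no variable with the other data of $I$. By joint Gaussianity, the family $(v_A)$ is independent of everything we conditioned on.

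The fixed sequence determines $y_{t,0}$ and $\vartheta_t$. Hence $\langle y_{t,0},v(\vartheta_t)\rangle$ is a centered Gaussian with variance at most $9(T+2)/n$. Except with probability $Te^{-cn/T}$,
$$\langle y_{t,0},v(\vartheta_t)\rangle\le0.1\quad\text{for every stage that is not open.}\tag{7}$$
We show that a regular chain satisfying (7) is not solved by the sequence.

Suppose it is. At most $400\gamma R=T/4$ rounds have $\|y_r-\mu_r\|>1/4$. So at least $T/2$ stages are not open and contain no such round. Fix one of them.

*Its report is accurate.* We have $\|e_1(b)\|\le1$ and $e_{k+1}=2(e_k-y_{t,k})$. If $\|e_k(b)\|\le1$, then (6) gives $\|\mu_r-e_k(b)\|\le1/4$ for large $M$, and hence $\|e_{k+1}(b)\|\le1$. By induction,
$$\|c_t-b\|\le2^{3-k_0}\le\tau.$$

*Its trace is large on $I$.* For large $M$ we have $\|y_{t,0}-u\|\le0.26$, so $\langle y_{t,0},u\rangle\ge0.7$. The $\zeta$ terms contribute at most $6\eta|I|^2\le0.06$ in absolute value to (7). Therefore
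$$\sum_{j\in I}b_j\ge q/2.$$
Let $I_t=\{j\in I:b_j\ge2\tau\}$. The other indices contribute at most $2\tau|I|\le q/8$. By Cauchy–Schwarz and $\|b\|\le6$, we get $|I_t|\ge q^2/576$.

*These examples cannot be traced again.* For $j\in I_t$ we have $c_{t,j}\ge\tau$. In every later stage, the $j$-th angle is therefore $\pi/2$ and the $j$-th coordinate of the trace is zero.

The sets $I_t$ are thus disjoint, and $|I|\ge Tq^2/1152$. This contradicts the bound on $|I|$. ∎

### A.5 Proof of Theorem 3.2

Fix $T,q$ as in Lemma 3.5, with $T\ge8K$. We first show, before rescaling, that $m\le Tq^2/2000$ is insufficient.

**Step 1: limiting what an exact query reveals.** Apply Lemma 3.4 to the random chain. Convolve each $h_i$ with a smooth product probability density supported in a ball of radius $\varrho$. Call the result $H_i$, with average $H$.

Choose $\varrho\le\epsilon_0/2$, with $1/\varrho=\widetilde O(1)$, so that $\|\nabla H-\nabla h\|\le\epsilon_0/4$ for regular chains. The third derivative of $H$ is then at most $\mathrm{poly}$.

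Take $D+1$ cubical grids of side $\delta$, shifted by multiples of $\frac{\delta}{D+1}(1,\dots,1)$. Each coordinate of a point is closer than $\delta/(2D+2)$ to the grid lines of at most one grid. So every point lies at depth at least $\delta/(2D+2)$ in some cube.

For each cube $Q$, take a product bump supported in its interior and equal to $1$ at that depth. Normalizing gives a partition of unity $(\psi_Q)$ with overlap at most $D+1$ and $\|D^k\psi_Q\|\le\mathrm{poly}\cdot\delta^{-k}$ for $k\le2$.

Let $p_Q$ be the second-order Taylor polynomial of $H$ at the center of $Q$, with independent uniform noise from $[-\delta^3,\delta^3]$ added to each coefficient. Define
$$\tilde H=\sum_Q\psi_Qp_Q.$$
On $Q$, the $k$-th derivative of $p_Q-H$ is at most $\mathrm{poly}\cdot\delta^{3-k}$. Thus $\tilde H-H$ and its first two derivatives are at most $\mathrm{poly}\cdot\delta$. Choose $\delta=1/\mathrm{poly}$ so that this bound is at most $\epsilon_0/(4M)$ and $\delta\sqrt D\le\varrho$.

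**Step 2: the two tasks.** Take $N=M2^{\lceil3/\epsilon\rceil}$ independent copies of this construction, indexed by $a$. Assign copy $a$ a *carrier* $i(a)\in[M]$, using every index equally often.

Choose points $o_a$ of norm $R$, at pairwise distance at least $R$, in dimension $O(\log N)$. Let $\chi_a(o)$ be a radial bump equal to $1$ within distance $R/8$ of $o_a$ and to $0$ beyond distance $R/4$. Its first two derivatives are $O(1/R)$ and $O(1/R^2)$.

The parameter is $\theta=(o,w)$, of dimension $\mathrm{poly}$. The first task consists of the $M$ losses
$$\ell_i(o,w)=f_0(w)+2\sum_a\chi_a(o)\Big(H_i^a(w)+M\,\mathbf 1[i=i(a)]\,(\tilde H^a-H^a)(w)\Big).$$
For a uniformly random $a$, the second task consists of the single loss $f_0(w)+2C\sqrt{1+\|o-o_a\|^2}$. Hence
$$F_2=f_0(w)+\sum_{a'}\chi_{a'}(o)\tilde H^{a'}(w)+C\sqrt{1+\|o-o_a\|^2}.$$

Suppose all copies are regular. The $o$-gradient of the middle sum is then $O(1)$. For large $C$, the bound $\|\nabla F_2\|\le\epsilon_0/2$ forces $\|o-o_a\|\le1$, and hence $\|\nabla(f_0+h^a)(w)\|\le\epsilon_0$. By Lemma 3.4(ii),
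$$\|\nabla F_2(o,w)\|\le\epsilon_0/2\quad\Longrightarrow\quad\mathrm{dec}(w)\text{ solves chain }a.\tag{8}$$

**Step 3: a fixed memory state.** Fix the learner's randomness. Fix also a *state*, consisting of a buffer index set $I$ and a bit string, independently of the random construction. The *view* consists of the data of $I$ in every copy, together with everything about the copies whose carrier is in $I$. It determines the buffered losses.

Run the learner from this state on second task $a$. Let $W_a$ be the event that $i(a)\notin I$, copy $a$ is regular, and the decoded output solves chain $a$. We claim that
$$\Pr[W_a\mid\text{the view and all other copies}]\le1/20.\tag{9}$$

Assume $i(a)\notin I$. A query depends on copy $a$ only through the at most $D+1$ polynomials $p_Q$ whose cubes contain the queried point $w$. Their noiseless coefficients depend only on $h^a$ within distance $\epsilon_0$ of $w$.

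For a regular copy, modify the experiment as follows. When a cube is first used, compute its coefficients from the reconstruction in Lemma 3.4(iii), and then add the noise. Each coefficient moves negligibly and receives fresh uniform noise of width $2\delta^3$. Only $\mathrm{poly}$ coefficients are used. For large $C_J$, the two experiments therefore differ by at most $1/100$ in total variation.

In the modified experiment, the output is determined by the conditioning, the independent noise, the variables of at most $2K\le T/4$ stages, and $O(KRJ)$ further bits. Fix the set of stages and the bits, and apply Lemma 3.5(ii). A union bound over these choices bounds the probability of $W_a$ by
$$2^{T+O(KRJ)}\,Te^{-cn/T}.$$
This is at most $1/100$ for large polynomial $n$, which proves (9).

**Step 4: a state chosen from the data.** There are at most $2^g$ states, where $g=\lceil2^{1/\epsilon}\rceil+M$. For a state $\varsigma$, let $p_\varsigma$ be the fraction of $a\in[N]$ for which $W_a$ occurs. Then $\mathbb Ep_\varsigma^g$ is the probability that $W_a$ occurs for each of $g$ independent uniform indices.

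Expose the view and perform these $g$ runs in order. After each run, expose all copies that it selected or queried, of which there are at most $K+1$. The exposed information determines the earlier outcomes. The unexposed copies retain their conditional law given the view.

The next index has already been exposed in this way with probability at most $g(K+1)/N\le1/20$. Otherwise (9) applies. Hence $\mathbb Ep_\varsigma^g\le10^{-g}$, and
$$\mathbb E\max_\varsigma p_\varsigma\le\Big(\sum_\varsigma\mathbb Ep_\varsigma^g\Big)^{1/g}\le\frac15.$$
By (8), the learner reaches gradient norm $\epsilon_0/2$ with probability at most
$$\frac15+\frac mM+N2^{-10/\epsilon}<\frac13.$$
This remains true after averaging over its randomness. So there is a stream with all copies regular on which it succeeds with probability below $3/4$.

**Step 5: rescaling.** By Lemma 3.4(i), there is a fixed power $Z$ of $\log(1/\epsilon)$, independent of $T$ and $q$, such that $1/Z\le\epsilon_0/2$ and these streams satisfy:

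- every loss is $Zq$-smooth, and $F_1,F_2$ are $Z$-smooth;
- gradients of different examples differ by at most $Z(q+\sqrt T)$;
- both initial suboptimalities are at most $ZT$.

Replace each loss $\ell(\theta)$ by $Z\epsilon\lambda\,\ell(\theta/\lambda)$. This multiplies gradients by $Z\epsilon$, so an $\epsilon$-stationary point corresponds to a $1/Z$-stationary point of the original loss.

For part (a), take
$$q=\Big\lfloor\min\Big\{\frac1{2Z^2\epsilon},\ \frac1{64Z^4\epsilon^2(K+1)}\Big\}\Big\rfloor,\qquad T=\Big\lfloor\frac1{4Z^4q\epsilon^2}\Big\rfloor,\qquad\lambda=Z^2q\epsilon.$$
The bound on $K$ gives $q\ge1$, and $T\ge16(K+1)$. Every rescaled loss is $1$-smooth. Gradient differences are at most $Z^2\epsilon(q+\sqrt T)\le1$, and suboptimalities are at most $Z^4Tq\epsilon^2\le1$. An $\epsilon$-accurate learner therefore needs
$$m>\frac{Tq^2}{2000}\ge\frac{c}{Z^8}\min\Big\{\epsilon^{-3},\frac{\epsilon^{-4}}{K+1}\Big\}.$$

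For part (b), take $q=\lfloor1/(2Z^2\epsilon)\rfloor$, $T=\lfloor1/(4Z^4\epsilon^2)\rfloor$ and $\lambda=Z^2\epsilon$. Then $T\ge8K$, conditions (A1′), (A2) and (A3) hold, and $m>Tq^2/2000\ge c\,\epsilon^{-4}/Z^8$.

Adding unused coordinates places both constructions in the same dimension $d\le\mathrm{poly}$. ∎
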